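# Power laws and maximum cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redlich showed that placing each ball in the heavier of two uniformly random bins produces a power law in which load grows linearly with rank. This paper asks how far uniform sampling can be relaxed. Let the two options be the ends of a random edge in a regular graph on $n$ bins, with degree tending to infinity. If the maximum cut contains a $1/2+o(1)$ fraction of the edges, then the law holds to leading order once $m\gg n$ balls are placed. It fails with exponentially small probability, and it survives the loss of $o(n)$ balls. For graphs that are dense, bipartite or vertex-transitive, we prove a converse. If the maximum cut exceeds one half by a constant, then discarding $o(n)$ well-chosen balls destroys the law permanently, and the undisturbed process violates it with probability at least $e^{-o(n)}$.

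## 1 Introduction

An allocation algorithm assigns $m$ balls to $n$ bins in sequence. Azar et al. (1999) showed that giving each ball to the lighter of two random bins keeps the loads very even. Much later work restricts the two options to be the ends of an edge in a graph (Kenthapadi and Panigrahy, 2006; Peres et al., 2015; Bansal and Feldheim, 2022; Okechukwu, 2026). The resulting bounds depend on such quantities as degree, expansion and connectivity.

The algorithm UNFAIR gives the ball to the heavier option. Redlich (2014) introduced it under the name GREEDY. Redlich (2026) proved that, with $d$ independent uniform options, the $i$th smallest load scales with $i^{d-1}$. For $d=2$ and $m>n^{21}$, that load is about $2im/n^2$ with probability $1-O(n^{-2})$.

This paper studies UNFAIR with two options on a graph. The main result is that the stability of the power law is governed by the *maximum cut*. The law extends to every regular graph of large degree in which no cut has much more than half of the edges. On dense, bipartite and vertex-transitive graphs it extends no further in stable form: any constant surplus lets $o(n)$ lost balls change the profile forever. Our measure of error is averaged over the bins, so it is coarser than Redlich's bin-by-bin estimate.

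The closest other work treats a fixed number of bins. Analytis et al. (2023) prove convergence for ranking-based reinforcement. Benaïm et al. (2015) and van der Hofstad et al. (2016) analyze Pólya urns on graphs through Lyapunov functions, and the former find that bipartite graphs behave exceptionally. Burger et al. (2019) find a related boundary between mixing and segregation in cross-diffusion equations.

Our proofs borrow three ideas: the Lyapunov approach just mentioned, the mean-field coupling described by Sznitman (1991), and Grenier's (2000) method of proving instability with approximate solutions of high order.

## 2 Definitions

Let $G$ be a graph on $\{1,\dots,n\}$ in which every vertex has $\Delta$ neighbors. Loops are allowed. Let $W$ be the adjacency matrix divided by $\Delta$. For vectors, write $\langle f\rangle=\frac1n\sum_v f_v$ and $\langle f,g\rangle=\langle fg\rangle$. Products of vectors are taken coordinatewise.

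**Definition 1.** UNFAIR on $G$ starts with empty bins. Each ball is offered a uniform bin and a uniform neighbor of that bin. It selects the heavier option, with ties decided by a fair coin.

The complete graph with loops gives Redlich's process.

**Definition 2.** A *filter with budget $B$* is a possibly randomized rule that may discard up to $B$ balls in total. It decides on each ball after seeing the past and the bin that the ball selects.

Let $x(m)$ be the load vector after $m$ balls have been kept, and put $X(m)=nx(m)/m$. If $b_1\le\dots\le b_n$ are the sorted loads, the distance from the power law is
$$\operatorname{err}(m)=\int_0^1\Big|\frac nm\,b_{\lceil sn\rceil}-2s\Big|\,ds .$$

**Definition 3.** The *cut surplus* $\gamma(G)$ is the least $\gamma\ge0$ such that every partition of the bins into two parts separates the two options with probability at most $1/2+\gamma$.

If $-\kappa\le 0$ is the least eigenvalue of $W$, then $\gamma(G)\le\kappa/2$.

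Given loads $x$, the next ball selects bin $v$ with probability $r_v(x)/n$, where
$$r_v(x)=\sum_u W_{vu}\big(\mathbf 1\{x_u\le x_v\}+\mathbf 1\{x_u<x_v\}\big)\in[0,2].$$

## 3 Results

The first theorem applies to every regular graph of large degree.

**Theorem 1.** *For every $\delta>0$ there are $c,K,\Delta_0>0$ such that, if $\Delta\ge\Delta_0$, each of the following holds with probability at least $1-e^{-cn}$.*

*(a) Under any given filter with budget $cn$, $\operatorname{err}(m)\le6\sqrt{\gamma(G)}+\delta$ for all $m\ge Kn$.*

*(b) With no filter, $\langle X(m)^2\rangle\ge4/3-\delta$ for all $m\ge Kn$.*

The power law has mean square $4/3$. Part (b) therefore says that no regular graph of large degree makes the outcome fairer than the power law in mean square.

The second theorem shows that the dependence on the cut is necessary. Note that $\delta$ does not depend on $\varepsilon$.

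**Theorem 2.** *For all $\gamma_0,\beta>0$ there is $\delta>0$ such that for every $\varepsilon>0$ there are $c,K,\Delta_0>0$ with the following property. Suppose that $\Delta\ge\Delta_0$ and $\gamma(G)\ge\gamma_0$. Suppose also that $G$ is bipartite, is vertex-transitive, or has $\Delta\ge\beta n$. Then the event*
$$\operatorname{err}(m)\ge\delta\quad\text{for all }m\ge Kn$$

*(a) has probability at least $1-e^{-cn}$ under some filter with budget $\varepsilon n$;*

*(b) has probability at least $e^{-\varepsilon n}$ with no filter.*

Together the theorems give a characterization.

**Corollary 1.** *Fix $\beta>0$. Consider a sequence of regular graphs with $\Delta\to\infty$, each of which is bipartite, is vertex-transitive, or has $\Delta\ge\beta n$. The following are equivalent.*

1. *$\gamma(G)\to0$.*
2. *For each $\delta>0$ there is $c>0$ such that, with no filter, $\Pr(\limsup_m\operatorname{err}(m)>\delta)\le e^{-cn}$ for all large $n$.*
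3. *Under all filters with budgets $o(n)$, $\limsup_m\operatorname{err}(m)\to0$ in probability.*

Indeed, Theorem 1 shows that the first condition implies the others. If the first fails, apply Theorem 2 along a subsequence, letting $\varepsilon\to0$ slowly.

For example, the law is stable on a disjoint union of large equal cliques and unstable on bipartite expanders and hypercubes. It is also unstable on a ring whose bins are joined when they lie within distance $\ell$, where $1\ll\ell\ll n$. There, alternating arcs of length $\ell/\sqrt2$ cut about a $2-\sqrt2$ fraction of the edges.

### 3.1 Proof sketch

We define an energy that is zero for a well-mixed power law and that essentially never increases. During an initialization phase of $O(n)$ balls, the process follows a system of differential equations. These equations bring the energy close to zero on every graph of large degree. If there is no large cut, low energy forces the power law, which gives Theorem 1.

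A large cut gives $W$ a negative eigenvalue $-\kappa$. A disturbance along its eigenvector grows like $(m/n)^\kappa$ and lowers the energy. Linear growth alone is not enough, since a rough disturbance could stall while still tiny. We therefore build a smooth disturbance that solves the nonlinear equations to high order. The filter cancels the remaining error early on, when this costs few balls. The disturbance then reaches constant size unaided, and the energy can never climb back.

### 3.2 Energy Lemmas

Let $U(a)=\min(a/2,1)$ be the distribution function of the power law. For $X\in[0,\infty)^n$, define the energy
$$\mathcal E(X)=2\int_0^\infty\langle y_a,Wy_a\rangle\,da,\qquad (y_a)_v=\mathbf 1\{X_v\le a\}-U(a).$$

Let $h(z)=z^2$ for $z\le2$ and $h(z)=4z-4$ for $z>2$. Let $\Phi(X)$ be the expected maximum of $X$ over the two options. Expanding the integrand and integrating gives
$$\mathcal E(X)=\langle h(X)\rangle-2\Phi(X)+4/3.\tag{1}$$
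Hence $|\mathcal E(X)-\mathcal E(X')|\le8\langle|X-X'|\rangle$. Also $\Phi(X')\ge\langle r(X),X'\rangle$, with equality when $X'=X$.

**Lemma 1.** $\operatorname{err}(m)^2\le4\mathcal E(X(m))+32\gamma(G)+16/\Delta$.

*Proof.* Round any $f\in[-1,1]^n$ to independent signs with means $f_v$. The signs define a cut, so $\langle f,Wf\rangle\ge-2\gamma-1/\Delta$. The last term accounts for loops.

Let $p_a$ be the fraction of bins with $X_v\le a$. Taking $f=\mathbf 1\{X\le a\}-p_a$ gives
$$\langle y_a,Wy_a\rangle\ge(p_a-U(a))^2-2\gamma-1/\Delta.$$
For $a>2$ all entries of $y_a$ are nonpositive, so $\langle y_a,Wy_a\rangle\ge0$. Thus
$$\mathcal E\ge2\int_0^2(p_a-U)^2\,da-8\gamma-4/\Delta .$$
Both distributions have mean one, so $\int_0^\infty(p_a-U)\,da=0$. It follows that
$$\operatorname{err}=\int_0^\infty|p_a-U|\,da\le2\int_0^2|p_a-U|\,da .$$
Cauchy–Schwarz finishes the proof. ∎

**Lemma 2.** *For $\eta\in(0,1]$ there is $c>0$ such that the following holds for large $n$. Start from any configuration with $m_0\ge200n/\eta$ balls and energy $\mathcal E_0$. Each statement below has probability at least $1-e^{-cn}$.*

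*(a) Under any given filter with budget $n$, $\mathcal E(X(m))\le\mathcal E_0+\eta$ for all $m\ge m_0$.*

*(b) With no filter, $\langle h(X(m))\rangle\ge4/3-\mathcal E_0-3\eta$ for all $m\ge4m_0/\eta$.*

*Proof.* (a) Keeping a ball in bin $v$ changes $X$ to $X'=X+(n\mathbf 1_v-X)/(m+1)$. So $\langle|X'-X|\rangle\le2/(m+1)$, and the expected change is $(r-X)/(m+1)$.

We have $h(z')\le h(z)+h'(z)(z'-z)+(z'-z)^2$. The square can be dropped when $z,z'\ge2$, and hence in every coordinate $u\ne v$ with $X_u\ge4$. By (1),
$$\mathbb E\,\mathcal E(X')-\mathcal E(X)\le\frac{2\langle\min(X,2)-r,\;r-X\rangle}{m+1}+\frac{17n}{m^2}\le\frac{17n}{m^2},$$
where the last step uses $r\le2$. Also $|\mathcal E(X')-\mathcal E(X)|\le16/m$.

Sum these proposed increments over all offered balls, kept or not. The corresponding sum of $m^{-2}$ is at most $3/m_0$. So the drift totals at most $51n/m_0$, and removing the discarded increments changes the sum by at most $16n/m_0$. Together these are below $\eta/2$. By the maximal Azuma inequality, the martingale part ever exceeds $\eta/2$ with probability $e^{-\Omega(\eta^2m_0)}$.

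(b) Put $Q_m=\langle h(X(m))\rangle\in[0,4]$. For $r\le2$ we have $h'(z)(r-z)\ge2rz-2h(z)$. Convexity of $h$ and (1) give
$$\mathbb E\big[(m+1)Q_{m+1}-mQ_m\mid x(m)\big]\ge2\Phi(X(m))-Q_m=4/3-\mathcal E(X(m)).$$
These increments are bounded by $12$. By part (a), Azuma's inequality and a union bound over $m$, outside an exponentially unlikely event,
$$mQ_m\ge(m-m_0)(4/3-\mathcal E_0-\eta)-\eta m\quad\text{for all }m\ge m_0.$$
The claim follows because $4/3-\mathcal E_0\le4$. ∎

### 3.3 Initialization Lemmas

We now use continuous time, starting at $t=1$. Let $\theta_v(k,t)\in[-1,1]$ be deterministic and measurable. In the *$\theta$-process*, bin $v$ is selected at rate $(1+\theta_v(x_v,t))\,r_v(x)$. When $\theta=0$, this is UNFAIR with balls arriving at rate $n$.

For a sequence with $f(-1)=0$, write $\nabla f(k)=f(k)-f(k-1)$ and $Sf(k)=f(k)+f(k-1)$. Define $P_v(k,t)$ for $k\ge0$ by
$$\partial_tP_v=-(1+\theta_v)\,\nabla P_v\cdot S(WP)_v,\qquad P_v(k,1)=1.\tag{2}$$
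Induction on $k$ gives a unique solution, with $0\le P_v(k-1,t)\le P_v(k,t)\le1$.

Let $\bar x_v$ be independent birth chains started at zero, with rates $(1+\theta_v)S(WP)_v\le4$. By the forward equation, $P_v(\cdot,t)$ is the distribution function of $\bar x_v(t)$. Define $\mathcal E_T[P]$ by the same integral as $\mathcal E$, using $y_a=P(\lfloor aT\rfloor,T)-U(a)$.

**Lemma 3.** *Given $\eta,T_{\max}>0$, there are $c,\Delta_0>0$ with the following property. Suppose that $\Delta\ge\Delta_0$, that $4\le T\le T_{\max}$, and that $\int_1^T\sup_{v,k}|\theta|\,dt\le1$. Run the $\theta$-process to time $T$ under any filter with budget $cn$. With probability at least $1-e^{-cn}$,*
$$|m/n-T|\le3\qquad\text{and}\qquad|\mathcal E(X)-\mathcal E_T[P]|\le\eta+24/T.$$

*Proof.* Fix a small $\zeta>0$ and take $c\le\zeta$. Call an event *very likely* if its failure probability is exponentially small in $n$. A counting process with rate at most $4n$ very likely stays within $\zeta n$ of its compensator on $[1,T]$. Since $\sum_vr_v=n$, this proves the bound on $m$.

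Let
$$\Xi(t)=\sum_v\big|r_v(\bar x(t))-S(WP)_v(\bar x_v(t),t)\big|.$$
Conditioning on $\bar x_v$ and computing a variance gives $\mathbb E\,\Xi(t)\le2n/\sqrt\Delta$. Changing one trajectory changes $\int_1^T\Xi$ by at most $4T$. By McDiarmid's inequality, $\int_1^T\Xi\le\zeta n$ is very likely when $\Delta_0$ is large.

Couple the selections of $v$ with the jumps of $\bar x_v$, so that they occur together at the smaller of their two rates. Let $Z(t)$ count the unmatched events and the discards. Then $\sum_v|x_v-\bar x_v|\le Z$. Bins with $x_v\ne\bar x_v$ produce unmatched events at total rate at most $4Z$. The other bins produce them at total rate at most $4Z+2\Xi$. By Gronwall's inequality, $Z(T)\le4\zeta e^{8T}n$ is very likely.

Independence gives $\mathbb E\,\mathcal E(\bar x/T)=\mathcal E_T[P]+O(1/\Delta)$, where the error comes from loops. Each $\bar x_v(T)$ is dominated by a Poisson variable of mean $4T$. So, for a large constant $L$, the bound $\langle(\bar x-L)_+\rangle\le\zeta$ holds in mean and is very likely. Applying McDiarmid's inequality to $\mathcal E(\min(\bar x,L)/T)$ shows that $\mathcal E(\bar x/T)$ is very likely within $O(\zeta)$ of $\mathcal E_T[P]$.

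Finally, $\langle|X-x/T|\rangle=|1-m/(nT)|\le3/T$. Apply the Lipschitz bound for $\mathcal E$ and take $\zeta$ small. ∎

When $\theta=0$, every $P_v$ equals the solution $F$ of
$$F_k'=-(F_k^2-F_{k-1}^2),\qquad F_k(1)=1.$$
These are the equations of Redlich (2014) in cumulative form. We need sharp bounds on $\rho_k=F_k-F_{k-1}$. The first inequality below is a discrete estimate of Oleinik type.

**Lemma 4.** *Let $R_k=(F_k^2-F_{k-1}^2)/F_k$. For $t>1$,*
$$t\le1/R_k\le t+226(1-F_k^2)^{-3}.\tag{3}$$
*Consequently:*

*(a) $\rho_k\le1/t$ always, and $\rho_k=1/(2t)+O(t^{-2})$ when $F_k\in[1/4,3/4]$;*

*(b) $\rho_k=\Omega(1/t)$ when $F_{k-1}\le3/4$;*

*(c) $\int_0^\infty|F_{\lfloor at\rfloor}(t)-U(a)|\,da\to0$ as $t\to\infty$.*

*Proof.* We have $F_0=R_0=1/t$. For $k\ge1$, differentiation gives
$$R_k'=-R_k^2-\mu_k(R_k-R_{k-1}),\qquad\mu_k=2F_{k-1}^2/F_k,\qquad R_k(1)=0.$$
Induction on $k$ shows that $0<R_k\le1/t$ for $t>1$.

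Put $L_k=1/R_k-t$ and $w_k=F_k^2$. Then $L_k'=-\mu_k(R_{k-1}/R_k)(L_k-L_{k-1})$. Define
$$g(w,t)=A(t)(1-w)^{-3},\qquad A(t)=(37-36t^{-1/3})^{3/2}<226,$$
so that $A'=18A^{1/3}t^{-4/3}$. We prove $L_k<g(w_k,t)$ by induction, starting from $L_0=0$.

The analytic function $1-F_k$ vanishes at $t=1$ to some order $j\ge1$, and $R_k$ vanishes to order $j-1$. So the inequality holds near $t=1$. Consider a first time of equality. At that time $L_k-L_{k-1}>g(w_k)-g(w_{k-1})\ge0$, and hence $R_{k-1}\ge R_k$. Since $w_k-w_{k-1}=F_kR_k$ and $g_{ww}$ is increasing in $w$, Taylor's formula gives
$$L_k'<-2w_{k-1}R_kg_w+R_k^2g_{ww},$$
with derivatives evaluated at $w_k$. Using $w_k'=-2w_kR_k$, we obtain
$$(L_k-g)'<R_k^2(2g_w+g_{ww})-g_t.$$
Now $2g_w+g_{ww}\le18A(1-w_k)^{-5}$ and $R_k^{-2}=(t+g)^2\ge t^{4/3}g^{2/3}$. So the right side is at most zero, which is impossible at a first time of equality. This proves (3).

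Parts (a) and (b) follow from $2\rho_k=R_k\big(1+\rho_k/(F_k+F_{k-1})\big)$. For (b), note that either $F_k\le7/8$ or $\rho_k\ge1/8$.

For (c), summing $2\rho_j\ge R_j$ over $j\le at$ and using (3) gives $\liminf_tF_{\lfloor at\rfloor}\ge U(a)$. Poisson domination gives $1-F_{\lfloor at\rfloor}=O(a^{-2})$. So $\int(U-F)_+\,da\to0$ by dominated convergence. The distribution $F(t)$ has mean $t-1$, so $\int(F-U)\,da=1/t$. This proves (c). ∎

### 3.4 Instability Lemmas

Assume the hypotheses of Theorem 2. The least eigenvalue $-\kappa$ of $W$ satisfies $2\gamma_0\le\kappa\le1$. Set $M=\lceil5/\gamma_0\rceil$, so that $M\ge M\kappa\ge10$. Fix a smooth function $\psi$ supported in $[1/4,3/4]$ with $\int\psi^2=1$.

In this subsection, constants depend only on $\gamma_0$ and $\beta$. Call a vector $f$ *tame* if $\langle|f|^p\rangle\le C_p$ for all $p$. Sums, products and $W$-images of tame vectors are tame.

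**Lemma 5.** *There are tame vectors $\phi$ and $N\ge1$, with $W\phi=-\kappa\phi$ and $\langle\phi^2\rangle\ge1/2$, and smooth functions $Y_v(s,\alpha)$ supported in $s\in[1/4,3/4]$, such that for $\alpha\in[0,1]$ and $i\le2$,*
$$|\partial_s^iY|,\ |\partial_s^iWY|\le\alpha N,\qquad|Y-\alpha\phi\psi|\le\alpha^2N,$$
$$|\kappa\alpha\,\partial_\alpha Y+(1+\partial_sY)\,WY|\le\alpha^{M+1}N.\tag{4}$$

*Proof.* Take $Y=\sum_{j=1}^M\alpha^jY^{(j)}(s)$, where $Y^{(1)}=\phi\psi$ and
$$Y^{(j)}=-(j\kappa+W)^{-1}\sum_{i=1}^{j-1}\partial_sY^{(i)}\cdot WY^{(j-i)}\qquad(j\ge2).$$
The inverses have $\ell^2$ norm at most $1/\kappa$, because $-\kappa$ is the least eigenvalue. The recursion cancels the terms of order $\alpha,\dots,\alpha^M$ in (4).

Each $Y^{(j)}$ is a sum of boundedly many fixed smooth functions with vector coefficients. These coefficients arise from $\phi$ by taking products and applying $W$ and the inverses. It suffices to choose $\phi$ so that all of them are tame.

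*Bipartite graphs.* Here $\kappa=1$, and we take $\phi=\pm1$ on the two sides. For $j\ge2$, the operator $(j+W)^{-1}$ has $\ell^\infty$ norm at most one. So all coefficients are bounded.

*Dense graphs.* Here $\|Wf\|_\infty\le\beta^{-1/2}\langle f^2\rangle^{1/2}$. So an eigenvector $\phi=-W\phi/\kappa$ with $\langle\phi^2\rangle=1$ is bounded. If $f$ is bounded, then so is $g=(j\kappa+W)^{-1}f$, because $g=(f-Wg)/(j\kappa)$.

*Vertex-transitive graphs.* Let $\phi$ be a standard Gaussian vector in the eigenspace, scaled so that $\mathbb E\langle\phi^2\rangle=1$. Its law is invariant under automorphisms, and our operations commute with automorphisms. So, for each coefficient $f$, the entries $f_v$ are identically distributed Gaussian polynomials of degree at most $M$.

Such polynomials satisfy $(\mathbb E|f_v|^p)^{1/p}\le C_{p,M}(\mathbb Ef_v^2)^{1/2}$ (Janson, 1997, Chapter 5). We bound $\mathbb Ef_v^2=\mathbb E\langle f^2\rangle$ inductively, using $\ell^2$ norms for the operators and fourth moments for the products. This bounds $\mathbb E\langle|f|^p\rangle$ for every $p$.

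By Markov's inequality and a union bound over integer $p$, all coefficients are tame with probability at least $23/24$, for suitable $C_p$. By the Paley–Zygmund inequality, $\langle\phi^2\rangle\ge1/2$ with probability at least $1/12$. Some realization has both properties. ∎

**Lemma 6.** *There is $\delta_0\in(0,1)$ with the following property. For every $\varepsilon\in(0,1)$ there are $T$, $\theta$ and $\sigma$ such that*
$$|\theta_v(k,t)|\le\sigma(t)\le1,\qquad\int_1^T\sigma\,dt\le\varepsilon,\qquad\mathcal E_T[P]\le-\delta_0.$$
*Here $1/\varepsilon\le T\le T_{\max}(\varepsilon,\gamma_0,\beta)$, and $\sigma$ vanishes after time $T$.*

*Proof.* Let $0<\alpha_1<\alpha_2$ be small. We will fix $\alpha_2$ first and then let $\alpha_1\to0$. Put
$$t_1=\alpha_1^{-M},\qquad\alpha(t)=\alpha_1(t/t_1)^\kappa,$$
and define $T$ by $\alpha(T)=\alpha_2$. Then $1\le T/t_1\le\alpha_1^{-M/10}$.

*The approximate solution.* Let
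$$\hat P_v(k,t)=F_k(t)+Y_v(F_k(t),\alpha(t)).$$
It equals zero at $k=-1$, and it has the initial values in (2). With $Y$ evaluated at $s=F_k$, Taylor's formula gives
$$\begin{aligned}\partial_t\hat P&=-\rho\,SF\,(1+\partial_sY)+\kappa\alpha\,\partial_\alpha Y/t,\\ \nabla\hat P&=\rho\,(1+\partial_sY)+O(\alpha N\rho^2),\\ S(W\hat P)&=SF+2WY+O(\alpha N\rho).\end{aligned}$$
Write $J=\nabla\hat P\cdot S(W\hat P)$ and $e=\partial_t\hat P+J$. By Lemma 4(a) and (4),
$$|e_v|\le CN_v^2\big(\alpha/t^2+\alpha^{M+1}/t\big).\tag{5}$$
Moreover, $e_v(k,t)=0$ unless $[F_{k-1},F_k]$ meets $[1/4,3/4]$.

*The correction.* Call $v$ *good* at time $t$ if $N_v\le\alpha(t)^{-1/4}$. If $\alpha_2$ is small, then good bins satisfy $\rho/2\le\nabla\hat P_v\le2\rho$. Wherever $e_v\ne0$, they also satisfy $S(W\hat P)_v\ge1/8$, and so $J_v=\Omega(1/t)$ by Lemma 4(b).

Set $\theta_v=-e_v/J_v$ when $v$ is good, $t\le t_1$ and $e_v\ne0$. Set $\theta_v=0$ otherwise. By (5),
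$$|\theta_v|\le\sigma(t):=C\big(\alpha^{1/2}/t+\alpha^{M+1/2}\big)\mathbf 1\{t\le t_1\}.$$
Both $\sup\sigma$ and $\int\sigma$ are $O(\alpha_1^{1/2})$.

*The error.* The difference $D=P-\hat P$ starts at zero and satisfies
$$\partial_tD=-(1+\theta)S(WP)\,\nabla D-\big[(1+\theta)\nabla\hat P\cdot S(WD)+e+\theta J\big].$$
The coefficient $(1+\theta)S(WP)$ is nonnegative. So induction on $k$ shows that $d_v(t)=\sup_k|D_v(k,t)|$ is at most the time integral of the supremum, over $k$, of the absolute value of the bracket.

For good $v$, the bracket is at most $8(Wd)_v/t+|e_v|\mathbf 1\{t>t_1\}$ in absolute value. For other $v$, it is at most $CN_v^2/t$. Those bins contribute $O(\alpha^{M+1}/t)$ on average, because
$$\langle N^2\mathbf 1\{N>\alpha^{-1/4}\}\rangle\le\alpha^{M+1}\langle N^{4M+6}\rangle .$$
We have $\langle Wd\rangle=\langle d\rangle$ and $M\kappa\ge10$. Gronwall's inequality therefore gives
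$$\langle d(T)\rangle\le C\int_1^T\Big(\frac Tt\Big)^8\Big(\frac{\alpha(t)^{M+1}}t+\frac{\mathbf 1\{t>t_1\}}{t^2}\Big)dt\le C\alpha_2^{M+1}+C\alpha_1^{M/5}.$$
Since $d\le2N$, we also have $\langle d^2\rangle\le\langle d\rangle^{1/2}\langle d^3\rangle^{1/2}\le C\langle d\rangle^{1/2}$. Thus $\langle d(T)^2\rangle^{1/2}\le C\alpha_2^2+o(1)$. Here and below, $o(1)$ refers to $\alpha_1\to0$ and is uniform in $G$.

*The energy.* As $\alpha_1\to0$ we have $T\to\infty$. By Poisson domination, the range $a>5$ contributes $o(1)$ to $\mathcal E_T[P]$. Let $z_a=\alpha_2\phi\,\psi(U(a))$. Lemma 4(c), Lemma 5 and the bound on $d$ give
$$\Big(\int_0^5\langle(y_a-z_a)^2\rangle\,da\Big)^{1/2}\le C\alpha_2^2+o(1).$$
Also $2\int\langle z_a,Wz_a\rangle\,da=-4\kappa\alpha_2^2\langle\phi^2\rangle\le-4\gamma_0\alpha_2^2$. Since $W$ has norm one,
$$\mathcal E_T[P]\le-4\gamma_0\alpha_2^2+C\alpha_2^3+o(1).$$
Fix $\alpha_2$ with $C\alpha_2\le\gamma_0$, and put $\delta_0=2\gamma_0\alpha_2^2$. Then take $\alpha_1$ small in terms of $\varepsilon$. ∎

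### 3.5 Proof of Theorem 1

Assume $\delta\le1$ and put $\eta=\delta^2/32$. By Lemma 4(c), we can fix $T\ge3+200/\eta$ with $\mathcal E_T[F]\le\eta$. Let the balls arrive at rate $n$, and apply Lemma 3 with $\theta=0$. Outside an exponentially unlikely event, at time $T$ the energy is at most $3\eta$ and the number of balls is within $3n$ of $Tn$.

By Lemma 2(a), the energy then stays at most $4\eta$. If $\Delta\ge1/\eta$, Lemma 1 gives $\operatorname{err}(m)^2\le32\gamma(G)+\delta^2$ from then on. This proves (a).

With no filter, Lemma 2(b) gives $\langle X^2\rangle\ge\langle h(X)\rangle\ge4/3-6\eta$ for all $m\ge4(T+3)n/\eta$. This proves (b). ∎

### 3.6 Proof of Theorem 2

Put $\eta=\delta_0/12$. Apply Lemma 6 with a parameter so small that $\int\sigma\le\varepsilon/4$ and $T\ge3+200/\eta$. Let $\mathcal A$ be the event that, at time $T$,
$$|m/n-T|\le3\qquad\text{and}\qquad\mathcal E(X)\le-\delta_0/2.$$
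By Lemma 3, the $\theta$-process satisfies $\mathcal A$ with probability $1-e^{-\Omega(n)}$.

Continue from any configuration in $\mathcal A$ with no filter. By Lemma 2(b), with probability $1-e^{-\Omega(n)}$,
$$\langle h(X(m))\rangle\ge4/3+\delta_0/4\qquad\text{for all }m\ge Kn,$$
where $K=4(T_{\max}+3)/\eta$. The function $h$ is $4$-Lipschitz and $\int_0^1h(2s)\,ds=4/3$. So $\operatorname{err}(m)\ge\delta:=\delta_0/16$ for all these $m$. It remains to reach $\mathcal A$.

For (a), the filter assigns the offered balls the arrival times of a Poisson process of rate $n(1+\sigma(t))$. If a ball at time $t$ selects bin $v$, the filter keeps it with probability $(1+\theta_v(x_v,t))/(1+\sigma(t))$. The kept balls form the $\theta$-process. The number of discards is dominated by a Poisson variable of mean $2n\int\sigma\le\varepsilon n/2$. Enforcing the budget $\varepsilon n$ therefore changes the outcome only with exponentially small probability.

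For (b), the relative entropy of the $\theta$-process with respect to the undisturbed process on $[1,T]$ is
$$H=\mathbb E_\theta\int_1^T\sum_vr_v\big((1+\theta_v)\log(1+\theta_v)-\theta_v\big)\,dt\le n\int\sigma^2\le\varepsilon n/4.$$
The entropy inequality states that $\Pr_\theta(\mathcal A)\log(1/\Pr_0(\mathcal A))\le H+\log2$. Since $\Pr_\theta(\mathcal A)\ge1/2$, we get $\Pr_0(\mathcal A)\ge e^{-\varepsilon n/2}/4$. This gives (b) for large $n$. ∎

## 4 Conclusions and Future Work

To leading order, the two-choice power law needs much less than uniform sampling. Regularity, large degree and the absence of a large cut suffice. On dense, bipartite and vertex-transitive graphs of growing degree, the cut condition is also necessary, both for exponential concentration and for tolerance of $o(n)$ lost balls.

Theorem 2 does not show that the undisturbed process fails with high probability, and it would be interesting to characterize the graphs on which it does. The structural assumption on $G$ is used only in Lemma 5, so Corollary 1 may hold for all regular graphs of growing degree. The corresponding question for three or more options, drawn from a hypergraph, is not treated here.
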